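# Near-optimal divergence estimation and tolerant testing from denoising queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can be asked to complete a noisy input, and an exact model answers with a draw from the posterior distribution. We determine, up to logarithmic factors, how many such denoising queries are needed to measure the divergence between two unknown models on $\mathbb R^d$. The models have bounded second moments and are compared after Gaussian smoothing at an arbitrarily small level, which enters the cost only logarithmically.

If the likelihood ratio is bounded above and below by constants, the square root of the Kullback–Leibler divergence can be estimated to within $\varepsilon$ from $\tilde O(\sqrt d/\varepsilon^2)$ queries. Neither model needs to be smooth or to have any product structure. With no condition on the likelihood ratio, the same number of queries distinguishes Hellinger distance $\varepsilon$ from two-sided $\chi^2$ divergence smaller than $\varepsilon^2$ by a squared logarithm. In both results $d$ can be replaced by an intrinsic dimension.

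Once the smoothing level is polynomially small, both rates are optimal up to logarithms, and every procedure that noises and denoises samples on a fixed schedule needs $\tilde\Omega(d/\varepsilon^2)$ queries. The main tool is a monotonicity property of reconstructions along a straight noising path. It allows bisection to locate the informative noise levels, with importance weights that can be computed exactly.

## 1 Introduction

Diffusion models are often retrained, fine-tuned, or served through an interface that hides their weights. A basic task in auditing them is to decide whether two models generate nearly the same distribution and, if they do not, to measure the difference.

The paper *Diffusion models are optimal for hypothesis testing* (DMHT below) develops a minimax theory for diffusion-based tests, motivated in part by null hypotheses that are themselves pre-trained models. It considers densities on an interval that are bounded above and below. It finds the testing rate in Fisher divergence at each noise level, and shows that integrating its statistics over the noise level attains the classical total variation rate for Hölder alternatives. At small noise it works with an upper bound on the Fisher divergence, and notes the difficulty of estimating the divergence itself.

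That theory uses independent samples, so it cannot escape the curse of dimensionality. Testing uniformity on $\{0,1\}^d$ already takes $\Omega(2^{d/2})$ samples (Paninski, 2008), and estimating a distance takes nearly the square of this (Valiant & Valiant, 2011). A diffusion model offers more than samples, however. One can corrupt an image and ask the model to restore it. This operation underlies image editing (Meng et al., 2022) and the reconstruction-based detectors that motivated DMHT (Wyatt et al., 2022; Graham et al., 2023). We study the limits of inference under this stronger form of access.

### 1.1 Background on diffusion models

For a distribution $P$ on $\mathbb R^d$, let $P_t=P*N(0,tI)$, with density $p_t$. Started from $y$ at time $t$ and run to time zero, the reverse diffusion outputs a draw from

$$P_{y,t}(dx)\propto e^{-|x-y|^2/(2t)}P(dx).$$

A *denoising query* to $P$ at $(y,t)$ returns one independent draw from $P_{y,t}$, which we call a *reconstruction*. The choice $t=\infty$ returns a plain sample. In the sampling literature this is the restricted Gaussian oracle (Lee et al., 2021).

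Given a second distribution $Q$, let $\Delta(y,t)$ be the mean of $P_{y,t}$ minus the mean of $Q_{y,t}$. By Tweedie's formula, the Fisher divergence is

$$\mathbb F_t(P\|Q)=\int|\nabla\log p_t-\nabla\log q_t|^2p_t=t^{-2}\int|\Delta(y,t)|^2p_t(y)\,dy .$$

For distributions with finite second moments and $0<\tau<T$, the mismatched estimation identity (Verdú, 2010) states that

$$\mathrm{KL}(P_\tau\|Q_\tau)-\mathrm{KL}(P_T\|Q_T)=\frac12\int_\tau^T\mathbb F_t(P\|Q)\,dt. \tag{1}$$

When scores can be evaluated, (1) gives a Monte Carlo estimator (Franzese et al., 2024). Denoising queries do not reveal scores. Even for $N(\theta,I)$, learning the score at one point to constant accuracy takes order $d$ queries. Our procedures use far fewer than that in total.

### 1.2 Estimation and hypothesis testing

Fix a resolution $0<\tau\le R^2$ and an accuracy $0<\varepsilon\le1/2$. We say that a closed set $\mathcal M\subset\mathbb R^d$ has *dimension at most* $k\ge1$ if, for $G\sim N(0,I)$ and every $x\in\mathcal M$,

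$$E\,\mathsf g_x(G)\le\sqrt k,\qquad \mathsf g_x(g):=\sup_{x'\in\mathcal M}\frac{|\langle g,x'-x\rangle|}{|x'-x|\vee\sqrt\tau}.$$

Every set has dimension at most $d$, and a $k$-dimensional subspace has dimension at most $k$. A set covered by $e^{k}$ balls of radius $\sqrt{\tau/d}$ has dimension $O(k)$.

Let $\mathcal P$ be the class of pairs $(P,Q)$ that have second moments at most $R^2$ and are supported in a common, unknown set of dimension at most $k$. For $k=d$ only the moment bound remains. Let $\mathcal P_B\subset\mathcal P$ consist of the pairs with $1/B\le dP/dQ\le B$. The density bounds in DMHT imply this last condition with constant $B$. Procedures know $k,R,\tau,B$ and may query both models adaptively.

The estimation problem is to output $\hat F\ge0$ such that, with probability at least $2/3$,

$$\Big|\sqrt{\hat F}-\sqrt{\mathrm{KL}(P_\tau\|Q_\tau)}\Big|\le\varepsilon. \tag{2}$$

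For $\alpha\le1$, this gives relative error $O(\alpha)$ whenever the divergence exceeds $\varepsilon^2/\alpha^2$.

The tolerant testing problem is to distinguish, with both error probabilities at most $1/3$,

$$H_0:\ \chi^2(P_\tau\|Q_\tau)+\chi^2(Q_\tau\|P_\tau)\le\varepsilon_0^2,\qquad H_1:\ \mathrm d_H(P_\tau,Q_\tau)\ge\varepsilon. \tag{3}$$

Here $\mathrm d_H^2=1-\int\sqrt{pq}$. The alternative contains every pair with $\mathrm d_{TV}(P_\tau,Q_\tau)\ge\sqrt2\,\varepsilon$.

**Question 1.** *How many denoising queries do (2) and (3) require? Is estimation harder than testing, as it is with samples?*

The test in DMHT aggregates over noise levels chosen in advance.

**Question 2.** *Does a fixed noise schedule remain optimal in high dimension?*

### 1.3 Main contributions

We answer Question 1 up to factors polylogarithmic in $k$, $1/\varepsilon$ and $R^2/\tau$. The query complexity is

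$$\sqrt k/\varepsilon^2$$

both for estimation over $\mathcal P_B$ with constant $B\ge2$ (Theorem 1), and for tolerant testing over all of $\mathcal P$ with $\varepsilon/\varepsilon_0$ logarithmic (Theorem 2). This is the cost of testing a Gaussian mean. Thus denoising queries remove the curse of dimensionality, and on $\mathcal P_B$ they also remove the gap between testing and estimation.

The matching lower bounds (Theorem 3) hold when $R^2/\tau$ exceeds a fixed polynomial in $k/\varepsilon$. The bound for estimation holds at every size of the divergence from order $\varepsilon^2$ to a constant.

Under the same condition, the answer to Question 2 is no. A fixed schedule needs $\tilde\Omega(d/\varepsilon^2)$ queries, even to test exact equality over $\mathcal P_3$ (Theorem 4).

To see the difficulty, take $t\asymp1$ and let $\Sigma$ be the posterior covariance. Detecting $\Delta$ at one query point takes about $\|\Sigma\|_F/|\Delta|^2$ reconstructions, and $\|\Sigma\|_F$ is $O(\sqrt d)$ on average. But it can reach order $d$ inside randomly located windows of noise levels of width $1/d$, and all of the integral (1) can come from those windows.

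We show that along a ray $t\mapsto X+\sqrt t\,G$, a simple statistic of the reconstruction is nearly monotone. Bisection on this statistic samples the windows at logarithmic cost. The sampling density can be computed exactly, and its value also bounds the noise in the local estimate of $|\Delta|^2$.

The closest earlier results concern subcube conditioning on $\{0,1\}^d$, the masked analogue of a denoising query. There, Canonne et al. (2021) test uniformity with $\tilde O(\sqrt d/\varepsilon^2)$ queries, and Adar et al. (2024) test equality of two arbitrary distributions with $\tilde O(d/\varepsilon^2)$ queries. From this literature we take the plan of combining a chain rule with local mean comparisons at geometrically spaced batch sizes. We know of no earlier divergence estimator for either oracle whose cost on a comparable class is sublinear in $d$.

For sampling with score queries, Chen et al. (2026) reach $\tilde O(\sqrt d)$ steps by adapting the step size to $\|\Sigma\|_F$, and they describe the narrow windows above. Random codes of unknown rate, which we use in Theorem 4, appear in the sampling lower bound of Xun & Price (2026). Our construction also draws on bisection for cooling schedules (Štefankovič et al., 2009), the partition function argument of Jarzynski (1997), pooled importance weights (Veach & Guibas, 1995), multilevel Monte Carlo (Giles, 2008), and inner product statistics for high-dimensional means (Chen & Qin, 2010).

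We have not optimized the logarithms. We do not know whether the ratio bound in Theorem 1 can be removed, or whether $\chi^2$ in (3) can be replaced by $\mathrm d_H^2$.

## 2 Estimating the aggregated Fisher divergence

Let $L=\lceil\log_4(32R^2/(\tau\varepsilon^2))\rceil$ and $T=4^L\tau$. We use the parameters

$$\ell=\lceil\log(ekLB/\varepsilon)\rceil,\quad v=C_1\ell,\quad D=16k+384v,\quad m=\lceil\log_2D\rceil,$$

$$A=5184(m+1)vD,\qquad H=4B^2(v+1),$$

with $B=1$ for the testing problem. Let $J$ be the least integer such that

$$\gamma:=L\sqrt{(m+1)AH^3}\;2^{-J}\le c_0\varepsilon^2 .$$

The absolute constant $c_0$ is chosen small, and then the integer $C_1$ is chosen large.

We write $\Pi$ for any factor $(2kLBv/\varepsilon)^{C}$, and call a quantity *negligible* if it is at most $\Pi e^{-cv}$. Here $c,C>0$ are absolute and do not depend on $C_1$. For large $C_1$, each negligible quantity below is less than $10^{-6}\varepsilon^4/(J+1)$.

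Divide $[\tau,T]$ into the $L$ bands $[4^{i-1}\tau,4^i\tau]$. Within a band, we always rescale space so that the band becomes $[1/4,1]$, and we write $t=\beta^{-2}$ with $\beta\in[1,2]$. A *site* consists of a band, a value $\beta$ and a point $y$. Let $\Omega_P$ be the law of a site with uniform band, uniform $\beta$ and $y\sim p_t$. Then (1) becomes

$$F:=\mathrm{KL}(P_\tau\|Q_\tau)-\mathrm{KL}(P_T\|Q_T)=L\int\beta|\Delta|^2\,d\Omega_P. \tag{4}$$

### 2.1 Choosing the noise level

A *ray* with anchor $X$ and direction $G$ is the path $y_\beta=X+G/\beta$. Define

$$S_\beta(x)=\langle G,x-X\rangle+\beta\,(D-|x-X|^2).$$

Given a ray and one of the two models, we build a random probability density $w$ on $[1,2]$.

At each interior point $\beta$ of the grid of mesh $2^{-m}$, draw one reconstruction from the model at $(y_\beta,\beta^{-2})$. Let $s(\beta)$ be the value of $S_\beta$ at that reconstruction.

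Set $\hat S(1)=-D$ and $\hat S(2)=3D$. Recursively, at the midpoint $\beta$ of a dyadic interval $[\beta_-,\beta_+]$, let $\hat S(\beta)$ be $s(\beta)$ clipped to $[\hat S(\beta_-),\hat S(\beta_+)]$. Then $\hat S$ is nondecreasing on the grid.

Let $\mathcal D_i$ be the dyadic subintervals of $[1,2]$ of length $2^{-i}$. For $I\in\mathcal D_i$, let $\hat S(I)$ be the increment of $\hat S$ over $I$, and let $I^+$ be the union of $I$ and its neighbors in $\mathcal D_i$. Put

$$w(\beta)=\frac1{m+1}\sum_{i=0}^m\sum_{I\in\mathcal D_i}\frac{\hat S(I)}{4D}\cdot\frac{\mathbb 1\{\beta\in I^+\}}{|I^+|}. \tag{5}$$

This is a probability density, and $1/(m+1)\le w\le2^m$.

The values $s(\beta)$ are drawn only when needed. Evaluating $w(\beta)$ takes $O(m)$ queries, because each level has $O(1)$ intervals with $\beta\in I^+$ and their parents have the same property. Sampling from $w$ also takes $O(m)$ queries: choose $i$ uniformly, descend to depth $i$ with probabilities proportional to the increments, and pick a uniform point of $I^+$.

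Each reconstruction $X$ at a site determines a ray through that site, with direction $G=\beta(y-X)$. Its *mark* is the value $w(\beta)$ for this ray, computed with fresh queries. Under *own marking*, these queries go to the model that produced $X$. Under *common marking*, they always go to $P$.

At a given site, a *marked difference* is

$$(U,W)=(X^P-X^Q,\ W^P+W^Q),$$

where $X^P,X^Q$ are independent reconstructions from the two models and $W^P,W^Q$ are their marks. Thus $EU=\Delta$. With $U'$ an independent copy of $U$, call the site *regular* if

$$E\xi^2\le4^{-J},\qquad \xi:=\big(|\langle U,U'\rangle|-\sqrt{AW}\big)_+ . \tag{6}$$

Let $\Omega=(\Omega_P+\Omega_Q)/2$ and $\pi=p_t(y)/(p_t(y)+q_t(y))$. Call a site *balanced* if $\pi(1-\pi)\ge e^{-v}$.

**Proposition 1.** *(i) For $(P,Q)\in\mathcal P$ and own marking, the sites that are balanced but not regular have negligible $\Omega$-measure.*

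*(ii) For $(P,Q)\in\mathcal P_B$ and common marking, the sites that are not regular have negligible $\Omega_P$-measure.*

In words, inner products can be large only where the sampler places large weight. The proof is in Appendix B.1.

### 2.2 Estimation at one site

Fix a site and thresholds $0=\Gamma_{-1}<\Gamma_0\le\dots\le\Gamma_J$ with $\bar W_j:=2^{-j}\Gamma_j\ge1/(m+1)$ for $j\ge0$. Define

$$\kappa_j=2^{-j}\sqrt{AH^3\bar W_j},\qquad \Delta_j=E\big[U\mathbb 1\{W\le\Gamma_j\}\big].$$

Let $Z$ be the inner product of two independent averages, each of $2^j$ copies of $U\mathbb 1\{W\le\Gamma_j\}$. Let $\mathsf m_j$ be the median of $8v+1$ independent copies of $\sqrt{Z_+}$. Set

$$\hat\delta_j=(\mathsf m_j-8\sqrt{\kappa_j})_+,\qquad\hat\delta_{-1}=0 .$$

Call $\Gamma_j$ *adequate* if $E[W\wedge\Gamma_j]\le H\bar W_j$. Call level $j$ *sound* if $\Gamma_j$ is adequate and $\big|\mathsf m_j-|\Delta_j|\big|\le5\sqrt{\kappa_j}$. Level $-1$ is sound by convention.

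**Proposition 2.** *At a regular site, the following hold for $0\le j\le J$.*

*(a) If $\Gamma_j$ is adequate, level $j$ is sound with probability at least $1-e^{-v}$.*

*(b) If level $j$ is sound, then $\hat\delta_j\le(|\Delta|-\sqrt{\kappa_j})_+$.*

*(c) If levels $j-1$ and $j$ are sound, then $|\hat\delta_j-\hat\delta_{j-1}|\le24\sqrt{\kappa_j}$.*

*(d) If level $J$ is sound, then $(|\Delta|-\hat\delta_J)^2\lesssim\kappa_J+2^{-J}H\sqrt{A\,EW}$.*

The proof is in Appendix B.2.

### 2.3 Aggregation

The estimator uses common marking. A *probe of level* $j$ has three steps.

1. Choose a band uniformly, and draw $X\sim P$ and $G\sim N(0,I)$. Sample $\beta$ from the density $w$ of this ray, and take the site $y=X+G/\beta$. The mark of $X$ is $w(\beta)$ for this same $w$.
2. Draw $2^j-1$ more marked reconstructions from $P$ at the site. Put the $2^j$ marks in uniformly random order, and let $\Gamma_i$ be the sum of the first $2^i$, for $0\le i\le j$.
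3. Compute $\hat\delta_{j-1}$ and $\hat\delta_j$ from fresh queries, and output $\Xi_j=L\beta(\hat\delta_j^2-\hat\delta_{j-1}^2)/\bar W_j$.

For each $0\le j\le J$, average the outputs of $n_j=(J+1)2^{J-j}$ independent probes. Let $\hat F$ be the positive part of the sum of these averages.

**Theorem 1.** *For every $(P,Q)\in\mathcal P_B$, the estimator $\hat F$ satisfies (2) with probability at least $4/5$. It makes at most*

$$CB^3L\ell^8\,\frac{\sqrt k}{\varepsilon^2}$$

*denoising queries, where $C$ is an absolute constant.*

The proof is in Appendix B.3.

**Remark (inexact models).** Suppose that for every $t\in[\tau,\infty]$, each model answers from a law whose total variation distance to its posterior is at most $\zeta$ on average over its own noised distribution. In an exact run, every site has law at most $2^m\Omega_P$, and every ray has law at most $2^mB^2\,P\otimes N(0,I)$. Also $p_t\le Bq_t$. Summing over all queries at sites and all grid points of rays, we can couple the exact and inexact runs with failure probability $\Pi\zeta$. So (2) still holds with probability $2/3$ when $\zeta\le(2kLB/\varepsilon)^{-C}$.

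## 3 Testing in Hellinger and total variation distance

### 3.1 Removing the bound on the likelihood ratio

For general pairs, a window may be visible from only one of the two models. We therefore take anchors from both, and use own marking.

A test probe of level $j$ chooses $P$ or $Q$ by a fair coin and performs step 1 with that model. It draws further marked reconstructions until it has $2^j$ from each model, counting the anchor. It lets $\Gamma_j$ be the sum of all these marks, computes $\hat\delta_j$ from fresh queries, and outputs

$$L\kappa_j\mathbb 1\{\hat\delta_j>0\}/\bar W_j .$$

Let $\hat\Phi$ be the sum over $j$ of the average of $n_j$ such outputs. The test rejects when $\hat\Phi\ge\phi_0/2$, where $\phi_0=\varepsilon^2/(6000(J+1))$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that this test solves (3) over all of $\mathcal P$, with $\varepsilon_0=c\varepsilon/\ell$. It makes at most $CL\ell^8\sqrt k/\varepsilon^2$ denoising queries.*

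The proof is in Appendix B.4.

### 3.2 Discrete data

For digital images and other data on a grid, no smoothing is needed.

**Corollary 1.** *For distributions on $\{0,\dots,q-1\}^d$, the guarantees of Theorems 1 and 2 can be achieved for $P,Q$ in place of $P_\tau,Q_\tau$, with $k=d$ and $L\lesssim\log(dqB/\varepsilon)$.*

*Proof.* Choose $\tau$ so that $\eta:=2de^{-1/(8\tau)}$ equals $\varepsilon^2/(32B^4)$. Rounding $y=X+\sqrt\tau G$ recovers $X$ except with probability at most $\eta$. Hence $\mathrm d_H(P_\tau,Q_\tau)\ge\mathrm d_H(P,Q)-2\sqrt\eta$, while smoothing does not increase $\chi^2$.

On $\mathcal P_B$ the two posteriors are within a factor $B^2$ of each other. The chain rule therefore gives

$$0\le\mathrm{KL}(P\|Q)-\mathrm{KL}(P_\tau\|Q_\tau)=E_{p_\tau}\mathrm{KL}(P_{y,\tau}\|Q_{y,\tau})\le2B^2E_{p_\tau}\mathrm d_{TV}(P_{y,\tau},Q_{y,\tau})\le2B^4\eta .$$

Apply the theorems with accuracy $\varepsilon/2$ and $R^2=dq^2$. $\square$

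# Appendices

## A Preliminaries

By convexity of relative entropy and the moment bound,

$$\mathrm{KL}(P_T\|Q_T)\vee\mathrm{KL}(Q_T\|P_T)\le2R^2/T\le\varepsilon^2/16. \tag{7}$$

Let $\bar P=(P+Q)/2$. We regard a draw from $\bar P$ as carrying a label, $P$ or $Q$. Then $\pi$ is the posterior probability of the label $P$, and

$$\bar P_{y,t}=\pi P_{y,t}+(1-\pi)Q_{y,t}.$$

Along a ray, write $\bar P^\beta$ for the posterior of $\bar P$ at $(y_\beta,\beta^{-2})$, and define

$$\mathcal N=\{x:\ |x-X|^2\le D,\ |\langle G,x-X\rangle|\le D\}.$$

On $\mathcal N$ we have $S_\beta\in[-D,3D]$. Put $u=12v$, so that $D\ge32u$.

**Lemma 1.** *Fix a band and $\beta$. Let $X\sim\bar P$ and $G\sim N(0,I)$ be independent, and let $X'\sim\bar P^\beta$. Then $\Pr(X'\notin\mathcal N)\le2e^{-u}$ and $E|X'-X|^8\lesssim k^4$.*

*Proof.* Put $z=X'-X$ and $G'=G-\beta z$. By Bayes' rule, $(X',G')$ has the same law as $(X,G)$. Let $\mathsf g=\mathsf g_X(G)\vee\mathsf g_{X'}(G')\vee1$. Since $\tau\le1$ in the units of the band,

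$$\beta|z|^2=\langle G,z\rangle-\langle G',z\rangle\le2\mathsf g\,(|z|\vee1).$$

Hence $|z|\vee1\le2\mathsf g$ and $|\langle G,z\rangle|\le2\mathsf g^2$. Each $\mathsf g_x$ is 1-Lipschitz with mean at most $\sqrt k\le\sqrt D/4$. Gaussian concentration gives $\Pr(4\mathsf g^2>D)\le2e^{-D/32}$ and $E\mathsf g^8\lesssim k^4$. $\square$

## B Proofs of the upper bounds

### B.1 Choosing the noise level: proof of Proposition 1

**Lemma 2 (monotonicity along a ray).** *Fix any ray and $\beta_1<\beta_2$, and put $h=\beta_2-\beta_1$. For independent $X_1\sim\bar P^{\beta_1}$ and $X_2\sim\bar P^{\beta_2}$,*

$$\Pr\big(X_1,X_2\in\mathcal N,\ \ S_{\beta_2}(X_2)<S_{\beta_1}(X_1)-u/h\big)\le e^{-u}.$$

*Proof.* We have $\bar P^\beta=e^{V_\beta}\bar P/\mathcal Z_\beta$, where $\mathcal Z_\beta$ is a normalizing constant and

$$V_\beta(x)=\beta\langle G,x-X\rangle+\tfrac12\beta^2(D-|x-X|^2).$$

For $x\in\mathcal N$, this is convex in $\beta$ with derivative $S_\beta(x)$. So $hS_{\beta_1}\le V_{\beta_2}-V_{\beta_1}\le hS_{\beta_2}$ on $\mathcal N$. It follows that

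$$E\big[e^{hS_{\beta_1}(X_1)}\mathbb 1_{\mathcal N}(X_1)\big]\le\frac{\mathcal Z_{\beta_2}}{\mathcal Z_{\beta_1}},\qquad E\big[e^{-hS_{\beta_2}(X_2)}\mathbb 1_{\mathcal N}(X_2)\big]\le\frac{\mathcal Z_{\beta_1}}{\mathcal Z_{\beta_2}}.$$

Multiply these bounds and apply Markov's inequality. $\square$

**Lemma 3.** *Fix a band and $\beta$. Draw a labeled $X\sim\bar P$ and an independent $G\sim N(0,I)$, and build $w$ from the model named by the label. Given the ray, let $X',X''\sim\bar P^\beta$ be independent of each other, of the label and of $w$. Except with probability $\Pi e^{-u/2}$,*

$$\big(S_\beta(X')-S_\beta(X'')\big)^2\le A\,w(\beta)/2 .$$

*Proof.* Put $b=S_\beta(X')$ and $a=S_\beta(X'')$. By symmetry, at the cost of a factor 2 in probability, it suffices to treat $\lambda:=b-a>0$. Consider the event that $X',X''\in\mathcal N$ and that every interior grid point $\beta'$ satisfies

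$$s(\beta')\ge b-\frac u{\beta'-\beta}\ \text{ if }\beta'>\beta,\qquad s(\beta')\le a+\frac u{\beta-\beta'}\ \text{ if }\beta'<\beta. \tag{8}$$

*This event is likely.* Fix $\beta'$. Let $f$ be the conditional probability, given the ray, that (8) would fail at $\beta'$ if the reconstruction there were drawn from $\bar P^{\beta'}$. Lemmas 1 and 2 give $Ef\le5e^{-u}$.

Let $\varpi$ be the posterior probability of the anchor's label at $y_{\beta'}$. Then $E\varpi^{-1}=2$, and the actual reconstruction has law at most $\bar P^{\beta'}/\varpi$. So the actual failure probability is at most

$$E[1\wedge(f/\varpi)]\le E\sqrt{f/\varpi}\le\sqrt{10}\,e^{-u/2}.$$

A union bound over the grid, together with Lemma 1 for $X'$ and $X''$, gives the claimed probability.

*On this event $w(\beta)$ is large.* Set $h=3u/\lambda$. If $h>1$, then $\lambda^2<9u^2\le9(m+1)uD\,w(\beta)$, which suffices. Otherwise $2^{-m}\le h\le1$, because $\lambda\le4D$.

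By (8), $s(\beta')\ge b-\lambda/3$ at all interior grid points $\beta'\ge\beta+h$. The same bound holds for $\hat S$, by induction on the depth. Indeed, $\hat S(2)=3D\ge b$, and a clipped value is at least the smaller of the raw value and the value at the right endpoint. In the same way, $\hat S(\beta')\le a+\lambda/3$ at $\beta'=1$ and at all grid points $\beta'\le\beta-h$.

Choose $i$ with $h\le2^{-i}<2h$, and choose $I\in\mathcal D_i$ containing $\beta$. The increment of $\hat S$ over $I^+$ is at least $\lambda/3$. Each $I'\in\mathcal D_i$ inside $I^+$ has $\beta\in(I')^+$ and $|(I')^+|\le6h$. So (5) gives

$$w(\beta)\ge\frac{\lambda/3}{(m+1)\cdot4D\cdot6h}=\frac{\lambda^2}{216(m+1)uD}=\frac{2\lambda^2}A.\qquad\square$$

*Proof of Proposition 1.* Fix a band and $\beta$, and draw $y\sim\bar P_t$. Draw four independent labeled points $X^1,\dots,X^4$ from the posterior of $\bar P$, with own marks $W^1,\dots,W^4$.

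The statistic of the ray anchored at $X^i$ is $S^i(x)=\beta\langle y-x,x-X^i\rangle+\beta D$. Therefore

$$\beta\langle X^1-X^3,X^2-X^4\rangle=\big[S^1(X^2)-S^1(X^4)\big]-\big[S^3(X^2)-S^3(X^4)\big].$$

Lemma 3 applies to each bracket. So

$$\bar\xi:=\Big(|\langle X^1-X^3,X^2-X^4\rangle|-\sqrt{A(W^1+W^3)}\Big)_+$$

vanishes except with probability $\Pi e^{-u/2}$. By Lemma 1, $E\bar\xi^4\lesssim k^4$. Cauchy–Schwarz then gives $E\bar\xi^2\le\Pi e^{-u/4}=\Pi e^{-3v}$.

At a balanced site, the labels are $(P,P,Q,Q)$ with probability at least $e^{-2v}$. Given these labels, $\bar\xi$ has the law of $\xi$ in (6). So the $\Omega$-integral of $E\xi^2$ over balanced sites is at most $\Pi e^{-v}$. Since $4^J\le\Pi$, Markov's inequality proves (i).

For (ii), apply the bound on $E\bar\xi^2$ to the pair $(P,P)$. Since $Q_{y,t}\le B^2P_{y,t}$, drawing $X^3$ and $X^4$ from $Q_{y,t}$ instead increases the expectation by a factor of at most $B^4$. Markov's inequality finishes the proof. $\square$

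### B.2 One site: proof of Proposition 2

Write $M=2^j$, and note that $\kappa_j\ge2^{-J}$ because $A\bar W_j\ge1$. If $\Gamma_j$ is adequate, then

$$\Pr(W>\Gamma_j)\le H/M,\qquad \sqrt{E[AW\mathbb 1\{W\le\Gamma_j\}]}\le\sqrt{AH\bar W_j}=M\kappa_j/H. \tag{9}$$

For any intervals $I_1,I_2$, regularity gives

$$\big|\big\langle E[U\mathbb 1\{W\in I_1\}],\,E[U\mathbb 1\{W\in I_2\}]\big\rangle\big|\le E\big[\sqrt{AW}\,\mathbb 1\{W\in I_1\}\big]\Pr(W\in I_2)+2^{-J}.$$

When the thresholds involved are adequate, this and (9) yield

$$|\langle\Delta_j,\Delta-\Delta_j\rangle|\le2\kappa_j,\qquad|\Delta_j-\Delta_{j-1}|^2\le3\kappa_j,\qquad|\Delta-\Delta_J|^2\le2^{1-J}H\sqrt{A\,EW}. \tag{10}$$

For $j=0$, the middle bound uses $\Delta_{-1}=0$ and $1\le2H$. The first bound gives $|\Delta|^2\ge|\Delta_j|^2-4\kappa_j$, so

$$|\Delta_j|\le|\Delta|+2\sqrt{\kappa_j}. \tag{11}$$

Let $\mathsf C$ be the covariance matrix of $U\mathbb 1\{W\le\Gamma_j\}$. It is dominated by the second moment matrix, so (6) and (9) give

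$$\|\mathsf C\|_F\le\big(E[\langle U,U'\rangle^2\mathbb 1\{W\le\Gamma_j\}]\big)^{1/2}\le2M\kappa_j .$$

The statistic $Z$ has mean $|\Delta_j|^2$ and variance

$$\|\mathsf C\|_F^2/M^2+2\Delta_j^\top\mathsf C\Delta_j/M\le4\kappa_j^2+4\kappa_j|\Delta_j|^2 .$$

By Chebyshev's inequality, $\big|Z-|\Delta_j|^2\big|\le4\kappa_j+4\sqrt{\kappa_j}\,|\Delta_j|$ with probability at least $3/4$. This implies $\big|\sqrt{Z_+}-|\Delta_j|\big|\le5\sqrt{\kappa_j}$. Hoeffding's inequality for the median proves (a).

At a sound level,

$$|\Delta_j|-13\sqrt{\kappa_j}\le\hat\delta_j\le(|\Delta_j|-3\sqrt{\kappa_j})_+ .$$

Together with (11), this proves (b). Since $\kappa_{j-1}\le2^{3/2}\kappa_j$ for $j\ge1$, the middle bound in (10) gives $|\hat\delta_j-\hat\delta_{j-1}|\le(\sqrt3+13\cdot2^{3/4})\sqrt{\kappa_j}$, which proves (c). The last bound in (10) gives (d). $\square$

### B.3 Aggregation: proof of Theorem 1

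The next lemma shows that the random thresholds are adequate.

**Lemma 4.** *Let $V_1,\dots,V_M$ be independent copies of a positive variable $V$, with sum $\Gamma$. Let $g(x)=M\,E[(V/x)\wedge1]$. Then $\Pr(g(\Gamma)>2(v+1))\le e^{-v}$.*

*Proof.* The function $g$ is continuous, nonincreasing, and tends to zero. We may assume $g(x_*)=2(v+1)$ for some $x_*>0$, since otherwise the event is empty. The event implies $\Gamma\le x_*$. Using $e^{-x}\le1-(x\wedge1)/2$,

$$\Pr(\Gamma\le x_*)\le e\,Ee^{-\Gamma/x_*}\le e^{1-g(x_*)/2}=e^{-v}.\qquad\square$$

*A reference experiment.* Draw a site from $\Omega_P$, and then $2^J$ independent marked reconstructions from $P$. Let $\Gamma_j$ be the sum of the first $2^j$ marks, and compute each $\hat\delta_j$ from fresh queries. Write $\mathbb E$ for expectation in this experiment.

We claim that the variables of a level $j$ probe have density $\bar W_j$ with respect to the corresponding reference variables. Suppose $\beta$ were uniform in step 1. Then the site would have law $\Omega_P$, and the anchor would be an ordinary marked reconstruction there. Sampling $\beta$ from $w$ multiplies the joint density by $w(\beta)$, which is the anchor's mark. The random ordering replaces this factor by the average of all $2^j$ marks. This proves the claim, and in particular $\mathbb E\bar W_j=1$.

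Let $\mathcal G_j$ be the event that the site is regular and levels $j-1$ and $j$ are sound. Let $\mathcal G=\bigcap_j\mathcal G_j$. Under common marking, the law of $W^Q$ is at most $B^2$ times that of $W^P$. Hence

$$E[W\wedge x]\le2B^2E[W^P\wedge x],\qquad \mathbb EW\le2B^2\le H .$$

By Lemma 4 and Propositions 1(ii) and 2(a), $\mathcal G^c$ has negligible reference probability.

Let $\tilde F$ be the sum of the level averages when each $\Xi_j$ is replaced by $\Xi_j\mathbb 1_{\mathcal G_j}$. There are at most $\Pi$ probes, and $\bar W_j\le2^m$. So $\hat F=\tilde F_+$ except with negligible probability.

*Bias.* By Jensen's inequality and Lemma 1, $\mathbb E|\Delta|^4\lesssim B^2k^2$. So $\mathbb E[|\Delta|^2\mathbb 1_{\mathcal G^c}]$ is negligible. On $\mathcal G_j$ we have $\hat\delta_{j-1},\hat\delta_j\le|\Delta|$. Therefore, up to a negligible error, the sum

$$E\tilde F=L\sum_j\mathbb E\big[\beta(\hat\delta_j^2-\hat\delta_{j-1}^2)\mathbb 1_{\mathcal G_j}\big]$$

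telescopes to $L\,\mathbb E[\beta\hat\delta_J^2\mathbb 1_{\mathcal G}]$. Proposition 2(d) and Jensen's inequality give

$$L\,\mathbb E\big[(|\Delta|-\hat\delta_J)^2\mathbb 1_{\mathcal G}\big]\lesssim L\,2^{-J}\sqrt{AH^3}\le\gamma .$$

By (4) and Cauchy–Schwarz, $|E\tilde F-F|$ is at most $C\sqrt{\gamma F}$ plus a negligible term.

*Variance.* Since $\bar W_j\ge1/(m+1)$,

$$L\kappa_j/\bar W_j\le\gamma\,2^{J-j}. \tag{12}$$

On $\mathcal G_j$, parts (b) and (c) of Proposition 2 give $(\hat\delta_j^2-\hat\delta_{j-1}^2)^2\lesssim|\Delta|^2\kappa_j$. Hence

$$E[\Xi_j^2\mathbb 1_{\mathcal G_j}]\lesssim L^2\,\mathbb E\big[\beta|\Delta|^2\kappa_j/\bar W_j\big]\le\gamma\,2^{J-j}F .$$

Dividing by $n_j$ and summing gives $\mathrm{Var}\,\tilde F\lesssim\gamma F$.

*Conclusion.* For small $c_0$, Chebyshev's inequality gives $|\tilde F-F|\le\varepsilon\sqrt F/4+\varepsilon^2/16$ with probability at least $0.9$. This implies $\big|\sqrt{\tilde F_+}-\sqrt F\big|\le\varepsilon/2$. By (7), $\sqrt F$ is within $\varepsilon/4$ of $\sqrt{\mathrm{KL}(P_\tau\|Q_\tau)}$, which proves (2).

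A level $j$ probe makes $O(vm2^j)$ queries, so the total is $O(J^2vm2^J)$. We have $J,v,m\lesssim\ell$, $A\lesssim\ell^3k$ and $H\lesssim B^2\ell$. Thus $2^J\lesssim B^3L\ell^{7/2}\sqrt k/\varepsilon^2$, and the query bound follows. $\square$

### B.4 Testing: proof of Theorem 2

The query count is the same as above. In the reference experiment, the site now has law $\Omega$, and $\Gamma_j$ is the sum of the marks of the first $2^j$ reconstructions from each model. Split $\bar W_j=\bar W_j^P+\bar W_j^Q$ by model.

The argument of Appendix B.3 shows that a test probe, with its marks in random order, has density

$$\omega_j=\pi\bar W_j^P+(1-\pi)\bar W_j^Q,\qquad\text{and}\qquad\pi(1-\pi)\bar W_j\le\omega_j\le\bar W_j .$$

In particular, $\mathbb E[\pi(1-\pi)\bar W_j]\le1$. Put $\Phi=E\hat\Phi$ and $\Psi=\sum_j\kappa_j\mathbb 1\{\hat\delta_j>0\}$. Then

$$L\,\mathbb E[\pi(1-\pi)\Psi]\le\Phi\le L\,\mathbb E\Psi,\qquad\mathrm{Var}\,\hat\Phi\le\frac{\gamma\,\Phi}{J+1}. \tag{13}$$

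The variance bound holds because each output is nonnegative and bounded by (12). Define $\mathcal G$ as before. By Lemma 4 and Propositions 1(i) and 2(a), the event that the site is balanced but $\mathcal G$ fails has negligible probability.

*Type I error.* Under $H_0$, data processing gives

$$\mathbb E\frac1{\pi(1-\pi)}\le4+\frac{\varepsilon_0^2}2\le5 .$$

So unbalanced sites, and hence $\mathcal G^c$, have negligible probability. Always $\Psi\le\Pi$, and on $\mathcal G$ Proposition 2(b) gives $\Psi\le(J+1)|\Delta|^2$. Applying (4) in both directions, with $\mathrm{KL}\le\chi^2$, gives $L\,\mathbb E|\Delta|^2\le\varepsilon_0^2/2$.

Since $J\lesssim\ell$, we get $\Phi\le\phi_0/20$ for small $c$. By Markov's inequality, the test rejects with probability at most $1/10$.

*Type II error.* Let $\mathrm{JS}_t=\frac12\mathrm{KL}(P_t\|\bar P_t)+\frac12\mathrm{KL}(Q_t\|\bar P_t)$. Pinsker's inequality gives

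$$\mathrm{KL}\big(\mathrm{Ber}(\pi)\,\|\,\mathrm{Ber}(\tfrac12)\big)\ge\tfrac12\big(1-4\pi(1-\pi)\big)\ge\tfrac12\big(1-2\sqrt{\pi(1-\pi)}\big).$$

Integrating against $\bar P_\tau$ shows that $\mathrm{JS}_\tau\ge\varepsilon^2/2$ under $H_1$. By (7) and convexity, $\mathrm{JS}_T\le\varepsilon^2/32$. Applying (4) to $(P,\bar P)$ and $(Q,\bar P)$ gives

$$\mathrm{JS}_\tau-\mathrm{JS}_T=L\,\mathbb E\big[\beta\pi(1-\pi)|\Delta|^2\big].$$

So in the norm $\|Y\|^2=L\,\mathbb E[\pi(1-\pi)|Y|^2]$, we have $\|\Delta\|^2\ge15\varepsilon^2/64$.

Two posterior draws from $\bar P$ have labels $(P,Q)$ with probability $\pi(1-\pi)$. Hence Lemma 1 gives $\mathbb E[\pi(1-\pi)|\Delta|^4]\lesssim k^2$. Also, $\mathbb E[\pi(1-\pi)\mathbb 1_{\mathcal G^c}]$ is negligible. By Cauchy–Schwarz, so is $\|\Delta\mathbb 1_{\mathcal G^c}\|$.

Proposition 2(d) and $\mathbb E[\pi(1-\pi)\bar W_J]\le1$ give $\|(|\Delta|-\hat\delta_J)\mathbb 1_{\mathcal G}\|^2\lesssim\gamma$. Thus $\|\hat\delta_J\mathbb 1_{\mathcal G}\|\ge\varepsilon/3$.

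On $\mathcal G$, Proposition 2(c) gives $\hat\delta_j-\hat\delta_{j-1}\le24\sqrt{\kappa_j}\,\mathbb 1\{\hat\delta_j>0\}$. Summing and applying Cauchy–Schwarz yields $\hat\delta_J^2\le576(J+1)\Psi$. By (13), $\Phi\ge\phi_0$, and

$$\Pr(\hat\Phi<\phi_0/2)\le\frac{4\gamma}{(J+1)\Phi}\le24000\,c_0\le\frac1{10}.\qquad\square$$

## C Lower bounds

### C.1 Arbitrary procedures

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds when $2\le k\le d$, $\varepsilon\le c$ and $R^2\ge(k/\varepsilon)^C\tau$. Each task below needs at least $c\sqrt k/\varepsilon^2$ queries, even if $Q$ is a known Gaussian.*

*(i) Solving (3) over $\mathcal P$ with $\varepsilon_0=0$.*

*(ii) For any given $a\in[C\varepsilon,1/4]$, achieving (2) over the pairs in $\mathcal P_2$ with $ca\le\sqrt{\mathrm{KL}(P_\tau\|Q_\tau)}\le a$.*

*Proof.* Rescale so that $\tau=1$, and work in a $k$-dimensional subspace. The component of a query orthogonal to the subspace has no effect. Let $N$ be the number of queries.

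(i) Take $Q=N(0,I_k)$ and $P=N(\theta,I_k)$, with $\theta$ uniform on $\{\pm\varepsilon\sqrt{32/k}\}^k$. Then $\mathrm d_H^2(P_1,Q_1)=1-e^{-2\varepsilon^2}\ge\varepsilon^2$.

A query can be simulated from one sample $X$, by returning $(tX+y)/(1+t)$ plus independent Gaussian noise of variance $t/(1+t)^2$ per coordinate. For $N$ samples, the $\chi^2$ divergence of the mixture from the null is

$$\cosh(32N\varepsilon^2/k)^k-1\le e^{512N^2\varepsilon^4/k}-1 .$$

This proves (i).

(ii) We hide an independent random direction in each of many wide slabs. We may assume $N\le\sqrt k/\varepsilon^2$.

Let $\Lambda=C'k/\varepsilon^2$ with $C'$ large, let $\rho=\Lambda^3$, and let $Q=N(0,\rho^2I_k)$. Write $x=(x_1,x')$. Define the slab index $i=\lfloor x_1/\Lambda\rfloor$ and the function $\phi(x_1)=2\,\mathrm{dist}(x_1/\Lambda,\mathbb Z)$. For each slab independently, draw $b_i\sim\mathrm{Ber}(f)$ and an independent uniform $\theta_i\in\{\pm(k-1)^{-1/2}\}^{k-1}$. Set

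$$dP/dQ=1+g,\qquad g(x)=a\,b_i\,\phi(x_1)\sin\langle\theta_i,x'\rangle .$$

Since $g$ is odd in $x'$, $P$ is a probability distribution, and $(P,Q)\in\mathcal P_2$. We compare the priors $f=1/2$ and $f=1/2+\alpha$, where $\alpha=C_0\varepsilon/a\le1/4$.

Every posterior of $Q$ has the form $N(\mu,\sigma^2I_k)$. Averaging $g$ over $x'$ under this posterior gives

$$\bar g(x_1)=a\,b_i\,\phi(x_1)\,e^{-\sigma^2/2}\sin\langle\theta_i,\mu'\rangle .$$

Because $\phi$ vanishes at the slab boundaries, $\bar g$ has Lipschitz constant at most $e^{-\sigma^2/2}/\Lambda$. Hence

$$E|\bar g(x_1)-\bar g(\mu_1)|\le\sigma e^{-\sigma^2/2}/\Lambda\le1/\Lambda. \tag{14}$$

*Separation.* At $t=1$, we have $\sigma^2=\rho^2/(1+\rho^2)$ and $\mu=\sigma^2y$. By (14), $p_1(y)/q_1(y)=1+\bar g(\mu_1)+O(1/\Lambda)$. With $\psi(x)=(1+x)\log(1+x)-x$, rotational invariance gives

$$\mathrm{KL}(P_1\|Q_1)=\sum_ib_ie_i+O(1/\Lambda),\qquad e_i=E_{Q_1}\Big[\mathbb 1\{\lfloor\mu_1/\Lambda\rfloor=i\}\,\psi\big(a\phi(\mu_1)e^{-\sigma^2/2}\sin\mu_2\big)\Big].$$

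Here $\bar e:=\sum_ie_i\asymp a^2$ and $\max_ie_i\lesssim\Lambda/\rho=\Lambda^{-2}$. By Chebyshev's inequality, $\sqrt{\mathrm{KL}}$ is within $\varepsilon$ of $\sqrt{f\bar e}$ with probability $0.99$. It then lies in $[ca,a]$. For large $C_0$, the two values of $\sqrt{f\bar e}$ differ by more than $4\varepsilon$. So a valid estimator distinguishes the priors with constant advantage.

*Indistinguishability.* By (14), the first coordinate of an answer from $P$ is within total variation $2/\Lambda$ of $N(\mu_1,\sigma^2)$. At a total cost of $2N/\Lambda\le0.01$, we may assume it has exactly this law. Given $x_1$, the remaining coordinates have density $1+b_ih_{\theta_i}$ relative to $N(\mu',\sigma^2I)$. Here $h_\theta$ is a centered function of $\langle\theta,x'\rangle$ with $|h_\theta|\le8a/3\le2/3$.

Each answer now concerns one slab, so the slabs stay independent given the transcript. Let $f_i,f_i'$ be the posterior probabilities of $b_i=1$ under the two priors. Their log-odds differ by $O(\alpha)$, so

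$$|f_i-f_i'|\lesssim\alpha f_i,\qquad\mathrm{KL}(\mathrm{Ber}(f_i)\|\mathrm{Ber}(f_i'))\lesssim\alpha^2 .$$

The posterior $\nu_i$ of $\theta_i$ given $b_i=1$ is the same under both priors. Let $\iota_i$ be its relative entropy from the uniform law, and let $\bar h=E_{\nu_i}h_\theta$.

Gebelein's inequality bounds the correlation between functions of two jointly Gaussian variables by the absolute correlation of the variables. It gives

$$E\bar h^2\lesssim a^2E_{\nu_i\otimes\nu_i}|\langle\theta,\theta'\rangle|\le a^2\|E_{\nu_i}\theta\theta^\top\|_F\lesssim a^2(\sqrt k+\iota_i)/k. \tag{15}$$

For the last step, let $z$ be a uniform sign vector and let $\|\mathsf A\|_F=1$. The Hanson–Wright inequality gives $E\exp(c(z^\top\mathsf Az-\mathrm{tr}\,\mathsf A))\le2$. The Donsker–Varadhan inequality then bounds $(k-1)E_{\nu_i}\theta^\top\mathsf A\theta$ by $\sqrt k+C(1+\iota_i)$.

Reveal $(b_i,\theta_i)$ to the procedure as soon as $f_i\iota_i>\sqrt k$. This can only help it. We bound the relative entropy between the two transcript laws by the chain rule, under $f=1/2$.

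- An answer in a revealed slab contributes zero.
- An answer in an unrevealed slab has predictive densities $1+f_i\bar h$ and $1+f_i'\bar h$. By (15), it contributes at most $3(f_i-f_i')^2E\bar h^2\lesssim\alpha^2a^2/\sqrt k$.
- A revelation contributes $O(\alpha^2)$.

To count revelations, let $K_i$ be the relative entropy of the posterior of $(b_i,\theta_i)$ from its prior, frozen just before revelation. Then $K_i\ge f_i\iota_i$. Each answer increases $\sum_iK_i$ in expectation by a conditional mutual information, which is at most $\sup h_\theta^2\lesssim a^2$. So the expected number of revelations is $O(Na^2/\sqrt k)$.

The total relative entropy is therefore $O(N\alpha^2a^2/\sqrt k)=O(N\varepsilon^2/\sqrt k)$. Pinsker's inequality proves (ii). $\square$

### C.2 Fixed noise schedules

A procedure has a *fixed schedule* if it draws its list of queries before seeing any answer, in the following sense. Each entry names a model. It requests either a plain sample or a reconstruction at $(X+\sqrt t\,G,t)$, where $X$ is a specified earlier plain sample. Given the models, indices and noise levels in the list, each $G$ is standard Gaussian. Different queries may share or correlate their noise, and the final decision rule is arbitrary.

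**Theorem 4.** *There are absolute constants $c,C>0$ such that, if $k=d$, $\varepsilon\le c$ and $R^2\ge Cd^2\tau/\varepsilon^2$, every fixed-schedule test for (3) over $\mathcal P_3$ with $\varepsilon_0=0$ needs at least $cd/(\varepsilon^2\log(d/\varepsilon))$ queries.*

*Proof.* Let $\lambda=400\varepsilon^2\le1/4$, and draw $n$ uniformly from $\{1,\dots,d\}$. Draw codewords $z_0,\dots,z_{2^n}$ independently and uniformly from $[0,6400r]^d$, where $r=2\sqrt{d\tau}/\varepsilon$. Let $Q$ put mass $1-\lambda$ at the origin and spread mass $\lambda$ evenly over the codewords.

Under the null, $P=Q$. Under the alternative, $P\propto(1+\sigma/2)Q$, where $\sigma(0)=0$ and the values $\sigma(z_i)$ are independent uniform signs. Then $(P,Q)\in\mathcal P_3$. On codewords the likelihood ratio is at least $4/3$ or at most $4/7$, so $\mathrm d_H^2(P,Q)\ge\lambda/100=4\varepsilon^2$.

With probability at least $0.99$, all atoms are more than $2r$ apart. Nearest-atom decoding at noise level $\tau$ then errs with probability at most $d\tau/r^2=\varepsilon^2/4$. So $\mathrm d_H(P_\tau,Q_\tau)\ge\varepsilon$.

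Let $N$ be the number of queries, let $\delta=1/(100N^2)$, and let $\nu_j$ be the posterior of $Q$ at query $j$. Call a codeword *frozen* at this query if its $\nu_j$-mass is at least $1-\delta$, and *critical* if its mass lies in $(\delta,1-\delta)$. Let $\varrho_j$ be the total mass of the critical codewords.

*Critical mass is rare.* By Bayes' rule, the null expectation $E_0\varrho_j$ equals $\lambda$ times the probability that $z_0$ is critical at $y=z_0+\sqrt tG$. Couple all values of $n$ by using nested codebooks. The posterior odds against $z_0$ are

$$O_n=\sum_{i=1}^{2^n}\phi_i+(2^n+1)\phi_* .$$

Given $(z_0,y,t)$, the $\phi_i$ are positive and i.i.d., and $\phi_*>0$ is a constant. The same formula holds for plain samples, with $\phi_i=1$. By exchangeability, $E[O_n/O_{n+s}]\le3\cdot2^{-s}$.

Take $s=\lceil\log_2(3d^2/\delta^2)\rceil$. The sequence $O_n$ is increasing. If more than $s$ values of $n\le d$ have $O_n\in(\delta,1/\delta)$, then $O_n/O_{n+s}>\delta^2$ for some $n\le d$. By Markov's inequality and a union bound, this has probability at most $1/d$. Therefore

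$$E_0\varrho_j\le\lambda(s+1)/d. \tag{16}$$

*Other answers carry almost no information.* Condition on the codebook and the schedule. Call a transcript good if every query with a frozen codeword returns that codeword, and every other query returns the origin or a codeword not seen before. The null probability of a bad transcript is at most $2N^2\delta+\sum_jE_0\varrho_j$.

For a transcript with answers $x_j$, the likelihood ratio is

$$E_\sigma\prod_j\frac{1+\sigma(x_j)/2}{1+\nu_j(\sigma)/2},$$

where the product runs over the queries to $P$. On a good transcript, each query with a frozen codeword contributes a factor of at least $1-2\delta$.

The other numerators involve distinct signs. So their product is a probability density for $\sigma$, under which those signs have mean $1/2$ and the rest have mean zero. Under this law, $\nu_j(\sigma)$ has mean at most $(\varrho_j+N\delta)/2$ at each such query. By $1/(1+x)\ge e^{-x}$ and Jensen's inequality, the likelihood ratio is at least

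$$1-2N\delta-\tfrac14\sum_j(\varrho_j+N\delta).$$

The total variation distance between the two transcript laws is thus at most $5N^2\delta+2\sum_jE_0\varrho_j$. By (16), this is at most $0.05+CN\varepsilon^2\log(2dN)/d$. A valid test requires it to be at least $1/3-0.01$, which proves the theorem. $\square$
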